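\documentclass[journal,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\tth}{\tilde{\boldsymbol{\theta}}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}

\begin{document}

\title{A Short Convergence Proof for Mixed-Timescale Differential Coding
in Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixed-timescale differential coding (MTDC) protects the downlink of a federated
learning system against decoding failures by interleaving full models with two
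kinds of quantized residuals. Hu, Chen, and Larsson showed that, for smooth and
strongly convex losses, its mean-square error decays linearly up to an additive
term that depends on the heterogeneity of the devices. We give a short,
self-contained proof of their theorem. It consists of a second-moment bound on
the model increment, a descent inequality, and one weighted sum. The argument
also gives a stronger conclusion. On a wider range of stepsizes, the additive
term disappears and the error decays as $(1-\eta\mu)^t$, where $\eta$ is the
stepsize and $\mu$ is the strong convexity constant.
\end{abstract}

\section{Introduction}
In federated learning (FL), a server repeatedly sends a model to a group of
devices and combines the updates that they return \cite{mcmahan}. The downlink
cost can be lowered by sending a quantized difference from an earlier model
\cite{amiri}, but a device that loses one difference cannot use the following
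ones. The mixed-timescale differential coding (MTDC) scheme of Hu, Chen, and
Larsson \cite{hcl} lets such a device recover, by occasionally coding against an
older reference. Its analysis must therefore handle stale gradients together
with quantization noise whose size depends on several past iterations.

The main theorem of \cite{hcl} bounds the mean-square distance to the optimum.
Its proof, the only one that we know of, treats staleness as a gradient error.
This creates products of the current distance with past model increments, which
are estimated in a separate lemma. Both the lemma and the main recursion are
worked out for each of the three broadcast types. The outcome is a recursion
involving a maximum over past errors, which is then solved by induction.

Without quantization, the iteration is the incremental aggregated gradient (IAG)
method \cite{blatt}, whose linear convergence to the exact optimum is well
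understood \cite{gop,afj,fj,zhm}. Reference \cite[Th.~4.5]{kfj} proves linear
convergence in function value when the aggregated gradient passes through an
unbiased quantizer. This corresponds to MTDC with second-level updates only.
These results do not cover residuals formed against an older reference.

\subsection{Contributions}
We prove \cite[Th.~1]{hcl} in a stronger form and with a much shorter argument.
Each local loss is expanded around the model that its device actually holds.
Staleness then enters only through squared increments, so the products mentioned
above never arise. The same expansion supplies a negative multiple of the
squared aggregated gradient, which pays for both staleness and quantization
after summation over time. The broadcast types are distinguished only once, in a
variance bound, and there is no delayed recursion to solve.

The tools come from the literature on delayed gradients. Expanding each loss at
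its stale point and summing with geometric weights follows Aytekin,
Feyzmahdavian, and Johansson \cite[Lemma~1 and Th.~1]{afj}. Retaining the squared
gradient follows \cite[Sec.~2]{fj}, where this is done for one function with a
constant delay. Our contribution is to show that the two-level quantization noise
of MTDC can be charged to the same term. No result of these papers or of
\cite{hcl} is used in the proof.

\section{System Model}
We use the setting of \cite[Sec.~IV]{hcl}. Devices $k=1,\dots,K$ have losses
$F_k:\mathbb{R}^d\to\mathbb{R}$, and the objective is $F=\sum_k w_kF_k$, where
$w_k\ge0$ and $\sum_k w_k=1$. In each iteration, every device computes one exact
gradient and delivers it to the server without error.

\subsection{Server-Side Operations}
The iterations $t=1,2,\dots$ are partitioned into full-model broadcasts $\T_0$,
first-level updates $\T_1$, and second-level updates $\T_2$, with $1\in\T_0$.
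A differential update at time $t$ has the reference time
\begin{equation}
r_t=\begin{cases}
\max\{\tau\in\T_0\cup\T_1:\tau<t\},&t\in\T_1,\\
t-1,&t\in\T_2.
\end{cases}
\label{eq:ref}
\end{equation}
From the global model $\bth(t)$, the broadcast produces the reconstructed model
\begin{equation}
\tth(t)=\begin{cases}
Q_0(\bth(t)),&t\in\T_0,\\
\tth(r_t)+Q_i\big(\bth(t)-\tth(r_t)\big),&t\in\T_i,\ i=1,2.
\end{cases}
\label{eq:rec}
\end{equation}
The quantizers use fresh randomness at each call and satisfy, for every input
$\by$,
\begin{equation}
\E[Q_i(\by)]=\by,\qquad
\E\|Q_i(\by)-\by\|^2\le\sigma_i\|\by\|^2,
\label{eq:quant}
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. The $\nu_i$-level quantizers of
\cite{qsgd}, which are adopted in \cite{hcl}, have these properties.

\subsection{Device-Side Operations}
A device obtains $\tth(t)$ if it decodes the broadcast and, for $t\notin\T_0$,
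also holds $\tth(r_t)$. Otherwise it keeps its previous model. Device $k$
therefore holds $\bth_k(t)=\tth(t-a_k^{(t)})$ for a random integer age
$a_k^{(t)}\ge0$. With stepsize $\eta>0$, the next global model is
\begin{equation}
\bth(t+1)=\tth(t)-\eta\bg_t,\qquad
\bg_t=\sum_k w_k\nabla F_k(\bth_k(t)).
\label{eq:update}
\end{equation}

\section{Convergence Analysis}
We first recall the hypotheses under which \cite[Th.~1]{hcl} is proved.

\begin{assumption}[Smoothness]\label{as:smooth}
All gradients $\nabla F_k$ are $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Strong convexity]\label{as:convex}
All $F_k$ are $\mu$-strongly convex, with $\mu>0$.
\end{assumption}

It follows that $\mu\le L$ and that $F$ has a unique minimizer $\bth^*$.

\begin{assumption}[Bounded age]\label{as:age}
Full models reach all devices, and $Q_0$ is the identity. There is a positive
integer $a_{\lim}$ such that, almost surely,
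\begin{align}
a_k^{(t)}&\le a_{\lim}&&\text{for all $k$ and $t$},\label{eq:age}\\
t-r_t&\le a_{\lim}+1&&\text{for all $t\in\T_1$}.\label{eq:lag}
\end{align}
\end{assumption}

Condition \eqref{eq:lag} is not displayed in \cite[Assumption~3]{hcl}, but it adds
no restriction. The proof in \cite{hcl} uses the stronger bound
$t-r_t\le a_{\lim}$, both in its first-level case and in its Lemma~1. Moreover,
\eqref{eq:lag} follows from \eqref{eq:age} in the setting analyzed there, where
the schedule is fixed and second-level updates are lost with positive
probability. Indeed, if $t\in\T_1$ and $r_t+1<t$, a device that loses broadcast
$r_t+1$ has age at least $t-1-r_t$ at time $t-1$.

As in \cite{hcl}, put
\begin{equation}
\hat\sigma=\sqrt{\sigma_2}+(\sigma_2+1)\max(\sigma_1,\sqrt{\sigma_1},2).
\label{eq:sigma}
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:age} hold, and let
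\begin{equation}
\eta\le\frac{1}{12L\hat\sigma a_{\lim}^2}.
\label{eq:step}
\end{equation}
Then, for every $t\ge1$,
\begin{equation}
\E\|\tth(t+1)-\bth^*\|^2\le(1-\eta\mu)^t\,\E\|\tth(1)-\bth^*\|^2.
\label{eq:main}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. To recover the original statement, let
$\bth_k^*$ be the minimizer of $F_k$, and set
\begin{align*}
\zeta&=\sum\nolimits_k w_k\|\bth^*-\bth_k^*\|^2,\\
\epsilon&=L^2\sqrt\zeta\left\{\sqrt\zeta\left[\hat\sigma a_{\lim}(2a_{\lim}+1)+2\right]
+4\hat\sigma a_{\lim}^2\right\}.
\end{align*}

\begin{corollary}[{\cite[Th.~1]{hcl}}]\label{cor:hcl}
Let Assumptions \ref{as:smooth}--\ref{as:age} hold, and let
\begin{equation}
\eta<\frac{\mu}{2L^2\left[2+\hat\sigma a_{\lim}
+4\hat\sigma a_{\lim}^2(\sqrt\zeta+2)\right]}.
\label{eq:oldstep}
\end{equation}
Then, for every $t\ge1$,
\begin{multline}
\E\|\tth(t+1)-\bth^*\|^2\\
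\le\Big(1-\frac{\eta\mu}{2}\Big)^{\lfloor\frac{t-1}{3a_{\lim}+1}\rfloor+1}
\E\|\tth(1)-\bth^*\|^2+\frac{2\eta\epsilon}{\mu}.
\label{eq:old}
\end{multline}
\end{corollary}

\begin{proof}
Condition \eqref{eq:oldstep} gives $\eta<\mu/(16L^2\hat\sigma a_{\lim}^2)$, which
implies \eqref{eq:step} because $\mu\le L$. The exponent in \eqref{eq:old} is at
most $t$, and $\epsilon\ge0$, so \eqref{eq:main} implies \eqref{eq:old}.
\end{proof}

\begin{remark}
The error tends to zero for every value of the heterogeneity $\zeta$, and
staleness and quantization affect \eqref{eq:main} only through the admissible
stepsize. The factor $(1-\eta\mu)^t$ is the one called nominal in
\cite[Prop.~1]{hcl}. The limit in \eqref{eq:step} exceeds that in
\eqref{eq:oldstep} by a factor of at least $4L/(3\mu)$.
\end{remark}

\begin{remark}
The proof needs no independence between decoding failures. It also allows the
type of each broadcast to be chosen from the past, as in the age-aware variant of
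MTDC in \cite{hcl}, as long as Assumption~\ref{as:age} holds.
\end{remark}

\begin{remark}
On a lossless channel, \eqref{eq:age} says nothing about $r_t$, and a condition
such as \eqref{eq:lag} is needed even for \eqref{eq:old}. Take $K=1$,
$F(\bth)=\|\bth\|^2/2$, $\bth(1)=(1,1)$, $a_{\lim}=1$, and a fixed $\eta$
satisfying \eqref{eq:oldstep}. Let $2,\dots,N\in\T_2$ and $N+1\in\T_1$.
Theorem~\ref{thm:main} applies up to time $N$, so the input of $Q_1$ tends in mean
square to $-(1,1)$ as $N\to\infty$. The variance of the quantizer of \cite{qsgd}
is continuous and positive at that point, since $\nu_1/\sqrt2$ is not an integer.
The error at time $N+1$ thus stays bounded away from zero. However, $\zeta=0$, so
the right side of \eqref{eq:old} tends to zero.
\end{remark}

\section{Conclusions and Future Work}
The convergence theorem for MTDC follows from one descent inequality, once the
model increments are bounded by recent aggregated gradients. This route also
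removes the error floor and the division of the exponent by $3a_{\lim}+1$.

We have not optimized the stepsize. For IAG without quantization, it can be taken
inversely proportional to the delay \cite{fj,zhm}, whereas \eqref{eq:step} and
\eqref{eq:oldstep} both involve its square. Several local steps, mini-batch noise,
and device scheduling lie outside the present analysis, as they lie outside that
of \cite{hcl}.

\appendix
Write $a=a_{\lim}$, and let
\begin{align*}
\delta_t&=\|\tth(t)-\bth^*\|,& \bs_t&=\tth(t+1)-\tth(t),\\
G_t&=\E\|\bg_t\|^2,& S_t&=\E\|\bs_t\|^2.
\end{align*}
Terms with index $j\le0$ are taken to be zero. We may assume
$\E[\delta_1^2]<\infty$. All second moments are then finite, by
\eqref{eq:quant} and Assumption~\ref{as:smooth}. The symbol $\E_t$ denotes
expectation given everything that precedes the quantization of broadcast $t+1$,
including $\bg_t$ and the type of that broadcast. Two textbook inequalities are
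recalled in Appendix~\ref{app:ineq}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsubsection{The Model Increment}
By \eqref{eq:rec} and \eqref{eq:update}, $\bs_t$ equals $-\eta\bg_t$ plus a
quantization error. The error is zero if $t+1\in\T_0$. If $t+1\in\T_i$ with
$i=1,2$, it is $Q_i(\by_t)-\by_t$, where
\begin{equation*}
\by_t=\bth(t+1)-\tth(r_{t+1})=-\eta\bg_t+\sum_{j=r_{t+1}}^{t-1}\bs_j .
\end{equation*}
By \eqref{eq:quant}, $\E_t[\bs_t]=-\eta\bg_t$ in all cases, and
$\E_t\|\bs_t\|^2\le\eta^2\|\bg_t\|^2+\sigma_i\|\by_t\|^2$ in the last two.

For $i=2$, the sum in $\by_t$ is empty. Hence the variables
$v_j=\|\bs_j\|^2\,\mathbf{1}\{j+1\in\T_2\}$ satisfy
$\E[v_j]\le(1+\sigma_2)\eta^2G_j$. For $i=1$, every index in the sum has
$j+1\in\T_2$ by \eqref{eq:ref}, and $j\ge t-a$ by \eqref{eq:lag}. Applying
\eqref{eq:cs} to the at most $a+1$ terms of $\by_t$, we find that, for every
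broadcast type,
\begin{multline*}
\E_t\|\bs_t\|^2\le(1+\sigma_2)\eta^2\|\bg_t\|^2\\
+\sigma_1(a+1)\Big(\eta^2\|\bg_t\|^2+\sum_{j=t-a}^{t-1}v_j\Big).
\end{multline*}
Take expectations. Both $1+\sigma_2$ and $\sigma_1(1+\sigma_2)$ are at most
$\hat\sigma$, and $a+2\le3a$. Therefore
\begin{equation}
S_t\le3a\hat\sigma\eta^2\sum_{j=t-a}^{t}G_j .
\label{eq:increment}
\end{equation}

\subsubsection{The Descent Inequality}
Use \eqref{eq:sandwich} with $f=F_k$ and $\bz=\bth_k(t)$. Subtracting the lower
bound at $\bx=\bth^*$ from the upper bound at $\bx=\tth(t)$ gives
\begin{multline*}
F_k(\tth(t))-F_k(\bth^*)
+\frac1{2L}\|\nabla F_k(\bth_k(t))-\nabla F_k(\bth^*)\|^2\\
\le\nabla F_k(\bth_k(t))^T(\tth(t)-\bth^*)+\frac L2\|\tth(t)-\bth_k(t)\|^2 .
\end{multline*}
Average over $k$ with the weights $w_k$. On the left,
$F(\tth(t))-F(\bth^*)\ge\mu\delta_t^2/2$ by strong convexity. The gradient
differences average to $\bg_t$, because $\nabla F(\bth^*)=\boldsymbol{0}$, so by
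Jensen's inequality their squared norms average to at least $\|\bg_t\|^2$. On the
right, $\tth(t)-\bth_k(t)$ is the sum of the last $a_k^{(t)}\le a$ increments, to
which \eqref{eq:cs} applies. Thus, almost surely,
\begin{equation*}
\frac\mu2\delta_t^2+\frac{\|\bg_t\|^2}{2L}
\le\bg_t^T(\tth(t)-\bth^*)+\frac{La}{2}\sum_{j=t-a}^{t-1}\|\bs_j\|^2 .
\end{equation*}
Put $q=1-\eta\mu$. Since $\E_t[\bs_t]=-\eta\bg_t$, we obtain
\begin{align}
\E[\delta_{t+1}^2]
&=\E[\delta_t^2]-2\eta\,\E\big[\bg_t^T(\tth(t)-\bth^*)\big]+S_t\nonumber\\
&\le q\,\E[\delta_t^2]-\frac\eta LG_t+S_t+\eta La\sum_{j=t-a}^{t-1}S_j .
\label{eq:descent}
\end{align}

\subsubsection{Overall Convergence Bound}
By \eqref{eq:step}, $\eta\mu a\le\eta La^2\le1/12$. Hence $0<q<1$ and
$q^a\ge1-\eta\mu a\ge2/3$. Fix $N\ge1$, and for a nonnegative sequence $(X_t)$
write $\bar X=\sum_{t=1}^Nq^{N-t}X_t$. Then
\begin{equation}
\sum_{t=1}^Nq^{N-t}\sum_{j=t-a}^tX_j\le3a\bar X,
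\label{eq:window}
\end{equation}
because each $X_j$ occurs at most $a+1\le2a$ times, each time with weight at most
$q^{-a}q^{N-j}\le\frac32q^{N-j}$. From \eqref{eq:increment}, \eqref{eq:window},
and \eqref{eq:step},
\begin{equation*}
\bar S\le9a^2\hat\sigma\eta^2\,\bar G\le\frac{3\eta}{4L}\,\bar G .
\end{equation*}
Multiply \eqref{eq:descent} by $q^{N-t}$ and sum over $t=1,\dots,N$. The distances
telescope, and \eqref{eq:window} gives
\begin{align*}
\E[\delta_{N+1}^2]-q^N\E[\delta_1^2]
&\le-\frac\eta L\bar G+(1+3\eta La^2)\bar S\\
&\le\Big(-1+\frac54\cdot\frac34\Big)\frac\eta L\bar G\le0 .
\end{align*}
This proves \eqref{eq:main}.\hfill$\square$

\subsection{Useful Inequalities}\label{app:ineq}
The Cauchy--Schwarz inequality gives
\begin{equation}
\Big\|\sum_{j=1}^n\bx_j\Big\|^2\le n\sum_{j=1}^n\|\bx_j\|^2 .
\label{eq:cs}
\end{equation}
Next, let $f$ be convex on $\mathbb{R}^d$ with an $L$-Lipschitz gradient. Fix
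$\bz$, and set $\phi(\bx)=f(\bx)-f(\bz)-\nabla f(\bz)^T(\bx-\bz)$. Then, for all
$\bx$ \cite[Th.~2.1.5]{nesterov},
\begin{equation}
\frac1{2L}\|\nabla f(\bx)-\nabla f(\bz)\|^2\le\phi(\bx)\le\frac L2\|\bx-\bz\|^2 .
\label{eq:sandwich}
\end{equation}
The upper bound follows by integrating the gradient from $\bz$ to $\bx$. The
function $\phi$ is nonnegative and also has an $L$-Lipschitz gradient. Applying
the upper bound to it gives
$0\le\phi(\bx-\nabla\phi(\bx)/L)\le\phi(\bx)-\|\nabla\phi(\bx)\|^2/(2L)$, which is
the lower bound.

\end{document}
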